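# Range-only Standoff Tracking of a Moving Target in Three Dimensions via an Order-Optimal Ratchet Controller

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies a constant-speed vehicle with a bounded turn rate that must hold a prescribed distance from a slower, acceleration-bounded target in $\mathbb R^n$. The vehicle measures only the range, so in three dimensions it does not know in which direction to turn. Let its turn-rate limit be $(1+\delta)\omega_*$, where $\omega_*$ is an explicit value below which even a fully informed vehicle can be forced off the desired distance. For every $\delta>0$, we design a controller whose error tends to zero from every initial state if the measurements are exact. If $\delta$ is small and the noise bound $\eta$ is small relative to a power of $\delta$, we show that the optimal worst-case error is of order $\eta\,\delta^{-\max\{1,n-2\}}$. With a sensor for the whole relative position, it is of order $\eta/\delta$. Thus range matches position, up to a constant factor, exactly when $n\le3$. The lower bounds count excursions of trajectories that start at the desired distance. For sufficiently slow targets, they also hold for the steady-state error alone.

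## I. Introduction

In standoff tracking, or circumnavigation, a vehicle that cannot stop has to stay at a given distance from a target. Existing methods are best grouped by what the vehicle senses besides the range.

If the vehicle knows its own position, it can estimate the target's position and steer around the estimate. Shames et al. [2] do so for a fully actuated agent in two and three dimensions, with an error that grows with the drift of the target.

If the vehicle has no position information, the theory is mainly planar. Stationary targets are treated in [3], [4], with stochastic noise in [5], and with several vehicles in [6]. For a moving target, Matveev et al. [7] apply a relay to the range rate plus a saturated range error, and obtain convergence in ideal sliding motion. Dong et al. [1] use the same signal in a proportional-derivative (PD)-like law and estimate the range rate by a filter. They bound the steady-state error, and ask which turn rate is needed and how it limits the accuracy.

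These designs rely on a planar fact: once the sense of circulation is fixed, the vehicle knows on which side the target lies. In space, the two sides become a circle of directions, and the correct one drifts as the target maneuvers. The closest three-dimensional result that we know is that of Matveev and Semakova [8], whose vehicle also senses a fixed spatial direction and its altitude along it. Oscillatory searches can find a source in space [9] and handle unknown control directions [10], but oscillation uses up turn rate.

We determine what the missing direction costs, both in turn rate and in accuracy. Let $m=\max\{1,n-2\}$, let $\delta\le 1$ be the relative turn-rate margin, and let the noise bound $\eta$ be at most a small multiple of $\delta^{m+3}$. The contributions are as follows.

- (a) A sampled range-only controller achieves the error $O(\eta\delta^{-m})$ after a transient, from every initial state and for every positive margin.
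- (b) One controller that does not know $\eta$ achieves the same steady-state bound. Without noise, the error tends to zero.
- (c) For small $\delta$, no deterministic causal controller improves this order for both holding and reaching the desired distance. With a position sensor, the optimal order is $\eta/\delta$. Hence three is the largest dimension in which the missing direction costs only a constant factor.

To our knowledge, even the noise-free part of (b) is new for $n=3$. Several ingredients are borrowed. The saturated PD signal comes from [7], [1]. Monotone search along a dense curve goes back to Mårtensson [11], rejection of candidates by data to unfalsified control [12], and the time scale $\sqrt\eta$ to robust differentiation [13]. Our summation over scales resembles the proof of the critical Lieb–Thirring inequality in [14], and one lower bound hides the good input in a small cell, as in bandit problems [15]. The new elements are a multiscale search rule, a bound on its cost with no logarithmic loss, and admissible targets that prove the bound sharp.

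Section II formulates the problem, and Section III presents the controller. Section IV proves its guarantees, and Section V gives the matching limits. Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

Fix $n\ge2$, speeds $0<V<v$, an acceleration bound $A>0$ and a desired distance $r>0$. An admissible target in $\mathbb R^n$ satisfies
$$\dot p_o=v_o,\qquad \dot v_o=a_o,\qquad \|v_o\|\le V,\qquad \|a_o\|\le A,\tag{1}$$
with measurable $a_o$. The vehicle has a unit heading $h$ and an orthogonal body frame $[h,N]$, and obeys
$$\dot p=vh,\qquad \dot h=N\omega,\qquad \dot N=-h\omega^\top,\qquad \|\omega\|\le\bar\omega .\tag{2}$$
For $n=2$, this is the vehicle of [1]. For $n=3$, the input $\omega\in\mathbb R^{n-1}$ consists of the yaw and pitch rates.

Let $d=\|p-p_o\|$ and $e=d-r$. The range sensor reports any signal $y$ with
$$|y(t)-d(t)|\le\eta .\tag{3}$$
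For comparison, the *position sensor* reports $[h,N]^\top(p-p_o)$ with an error of norm at most $\eta$.

A *controller* is any deterministic map from measurement signals to admissible inputs such that the input on $[0,t)$ depends only on the measurement on $[0,t)$. It may depend on $n,v,r,V,A,\bar\omega$ and, unless stated otherwise, on $\eta$. A *run* consists of an initial state, an admissible target and an admissible measurement, together with the resulting input. For $\eta>0$, runs exist for every controller, since the sensor may hold its true output over sufficiently short intervals.

The objective is to make two quantities small:

- (i) the *steady-state error*, which is the supremum of $\limsup_{t\to\infty}|e(t)|$ over all runs;
- (ii) the *holding error*, which is the supremum of $|e(t)|$ over all $t\ge0$ and all runs with $e(0)=\dot e(0)=0$.

Let $\mathcal E_n$ be the infimum, over range-only controllers, of the larger of the two. Define $\mathcal E_n^{\rm pos}$ likewise for the position sensor. As in [1], only the distance is regulated. At constant range the line of sight keeps turning, but no orbital plane is prescribed.

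For $d>0$, put
$$\ell=\frac{p-p_o}{d},\qquad b=vN^\top\ell,\qquad g=\frac{\|vh-v_o\|^2-\dot d^{\,2}}{d}\ge0 .$$
Differentiating the range twice gives
$$\ddot e=b^\top\omega+g-\ell^\top a_o .\tag{4}$$
The vector $b$ is unknown to the vehicle. We call $M=\bar\omega\|b\|-g-A$ the *braking margin*, and define
$$\omega_*=\max_{|w|\le V}\frac{A+\big(\sqrt{v^2-w^2}+\sqrt{V^2-w^2}\big)^2/r}{\sqrt{v^2-w^2}} .\tag{5}$$
This is a pointwise feasibility bound of the kind used in [7]. The formula in [1, Lemma 1] is the value of the quotient at $w=0$, which is not the maximum if $A$ is large.

Unless stated otherwise, we assume
$$\bar\omega=(1+\delta)\omega_*,\qquad 0<\delta\le1,\qquad 0<\eta\le\eta_0:=c_0\delta^{m+3}.\tag{6}$$
A vehicle with a larger turn-rate limit need not use all of it. Constants denoted by $c$, $C$ or $\kappa$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $n,v,r,V,A$. The constant $c_0$ is chosen last and sufficiently small.

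**Lemma 1.** While $d\ge r/2$, we have $|\ddot e|\le4v\omega_*$, and $\ell,b,g$ are $C$-Lipschitz in time. There is $\kappa\in(0,r/4]$ such that $M\ge3A\delta/4$ on the set of states
$$\mathcal R=\{e\ge-\kappa\delta,\ |\dot e|\le\kappa\delta\}.$$

*Proof.* The first claims follow from (1), (2), (4) and $v\omega_*\ge A+(v+V)^2/r$. Let $w=\ell^\top v_o$. The components of $vh$ and $v_o$ orthogonal to $\ell$ have norms $\|b\|=\sqrt{v^2-(w+\dot e)^2}$ and at most $\sqrt{V^2-w^2}$, respectively. Hence
$$M\ge\bar\omega\|b\|-A-\big(\|b\|+\sqrt{V^2-w^2}\big)^2/d .$$
At $(d,\dot e)=(r,0)$, the right side is at least $\delta\omega_*\|b\|\ge A\delta$ by (5). It increases with $d$, and it is Lipschitz in $(d,\dot e)$ near $(r,0)$, uniformly in $w$. ∎

## III. Controller Design

Estimating $b$ accurately is not an option. Suppose that the target is at rest and the range stays bounded. For any rotation-valued function $Q(t)$ that is $C^2$-close to the identity, $p-Q(t)(p-p_o)$ is an admissible target with the same range. The bearing thus remains uncertain by a fixed angle, even without noise. Our controller instead keeps its turning direction until the data refute it.

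### A. The ratchet controller

Choose a $2\pi$-periodic curve $\Gamma$ in the unit ball of $\mathbb R^{n-1}$ and a constant $\gamma$ with the following property. For every unit vector $\xi$, there is $\beta$ such that
$$1-\xi^\top\Gamma(\theta)\le\gamma|\theta-\beta|^{2/m}\qquad\text{for all }\theta .\tag{7}$$
By periodicity, $\beta$ can be taken in any half-open interval of length $2\pi$.

For $n=2$, take $\Gamma=\cos\theta$. For $n=3$, take $\Gamma=(\cos\theta,\sin\theta)$. In both cases $\gamma=1/2$. For $n\ge4$, we use the fact that there is a $1/m$-Hölder surjection from $[0,1]$ onto $[0,1]^m$ [16]. Compose it with a Lipschitz map onto the unit sphere $S^m$, and traverse the result forward and backward. Then (7) follows from $1-\xi^\top\Gamma=\|\Gamma-\xi\|^2/2$.

Set
$$L=4v\omega_*\max\{1,\gamma\},\qquad \mu=A\delta/2,\qquad \tau=\sqrt{\eta/L}.$$
Note that $\mu\le L/8$. Let $J$ be the least power of two with $J^2\ge18L/\mu$, let $\mathcal J=\{1,2,4,\dots,J\}$, and put
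$$W=2200\,L\tau J^{m-1},\qquad E=120\,W^2/\mu .\tag{8}$$
Then
$$W\asymp\sqrt\eta\,\delta^{-(m-1)/2},\qquad E\asymp\eta\,\delta^{-m}.\tag{9}$$
By (6), $W/\delta^2$ and $E/\delta^3$ are as small as needed when $c_0$ is small.

Count time from the start of the ratchet, and write $t_k=k\tau$ and $y_k=y(t_k)$. Let $\operatorname{sat}$ be the projection onto $[-1,1]$. For $k\ge1$, take the sign of the PD signal,
$$\sigma_k=\operatorname{sgn}\Big(\frac{y_k-y_{k-1}}{\tau}+3W\operatorname{sat}\Big(\frac{y_k-r}{E}\Big)\Big),\tag{10}$$
with $\operatorname{sgn}0=1$. Write $\Delta_jy_k=y_k-2y_{k-j}+y_{k-2j}$. A lag $j\in\mathcal J$ with $2j\le k$ *raises an alarm* at step $k$ if
$$\sigma_k\Delta_jy_k+\mu j^2\tau^2>5\eta .\tag{11}$$
Starting from $\theta_0=0$, the ratchet is
$$\begin{aligned}\theta_k&=\max\Big(\{\theta_{k-1}\}\cup\{\theta_{k-2j}+j^{-m}:\ j\text{ raises an alarm at step }k\}\Big),\\ \omega(t)&=\bar\omega\,\Gamma(\theta_k),\qquad t\in[t_k,t_{k+1}).\end{aligned}\tag{12}$$

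For $n=3$, the vehicle always turns at its full rate, and the direction of the turn rotates only one way. Each step needs $O(1+\log(1/\delta))$ tests.

The reason for the step sizes is as follows. An alarm at lag $j$ costs about $\sqrt\eta/j$ in range rate, and rules out a parameter interval of length $j^{-m}$. For $m=1$, the cost is proportional to the excluded length at every scale. A whole revolution then costs only $O(\sqrt\eta)$, however small the margin is.

### B. Acquisition

Let $\epsilon_0=(v-V)/(3v)$. Fix a *tour*, that is, an input on an interval $[0,T_a]$ with $\|\omega\|\le\omega_*$ whose heading passes within $\epsilon_0$ of every unit vector. Such an input exists because the heading can follow any finite chain of great-circle arcs. By rotational invariance, the same input works for every initial frame.

The vehicle flies straight until a sample satisfies $y_k\ge2r+2vT_a(1+1/\epsilon_0)$. It then performs the tour and flies straight again. It interrupts this maneuver and starts the ratchet at the first $k\ge1$ with
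$$y_k\ge r-2\eta\qquad\text{and}\qquad|y_k-y_{k-1}|\le3\eta .\tag{13}$$

## IV. Moving Target Tracking under the Ratchet Controller

### A. Known noise bound

The key estimate says that the search costs at most $W$ in range rate, and that the vehicle otherwise brakes at a rate proportional to the margin.

**Lemma 2.** Suppose that the ratchet starts at time $0$ and the state lies in $\mathcal R$ on $[0,t]$. If $k\ge1$, $t_k<t$, and $\sigma_i=\sigma$ whenever $t_k\le t_i<t$, then
$$\sigma\dot e(t)\le\sigma\dot e(t_k)+W-\frac\mu4(t-t_k).\tag{14}$$

*Proof.* See Appendix A. ∎

**Lemma 3.** Suppose that the ratchet starts with $e(0)\ge-\kappa\delta/2$ and $|\dot e(0)|\le10W$. Then $|\dot e|\le12W$ and $|e|\le|e(0)|+9E$ at all times. Moreover, $|e|\le E$ and $|\dot e|\le5W$ for $t\ge(|e(0)|+10E)/W$.

*Proof.* We argue on the largest initial interval on which the state lies in $\mathcal R$. A *phase* is a maximal stretch on which $\sigma_k$ is constant. Since $|\ddot e|\le L$ and $\eta=L\tau^2$,
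$$\Big|\frac{y_k-y_{k-1}}\tau-\dot e(t)\Big|\le\frac72L\tau\le\frac W2,\qquad t\in[t_k,t_{k+1}].\tag{15}$$

**Step 1: the range rate.** By (10) and (15), $\sigma_k\dot e\ge-4W$ on $[t_k,t_{k+1}]$. A phase that begins with a sign change therefore begins with $\sigma\dot e\le4W$. By (14), $|\dot e|\le5W$ throughout that phase. Applying (14) to the first phase as well, we obtain
$$|\dot e(t)|\le\max\{5W,\ 12W-\mu t/4\}.\tag{16}$$
So $|\dot e|\le5W$ from some sampling instant $T_1\le29W/\mu$ on.

**Step 2: the PD signal.** Let $z=\dot e+3W\operatorname{sat}(e/E)$. After $T_1$, the saturated term changes at a rate of at most $15W^2/E=\mu/8$. For $t_k\ge T_1$, the argument of the sign in (10) differs from $z$ on $[t_k,t_{k+1}]$ by at most
$$W/2+(3W/E)(\eta+5W\tau)\le W .$$
Hence $\sigma_kz\ge-W$ there, and every phase that begins after $T_1$ begins with $\sigma z\le W$. Since $|z(T_1)|\le8W$, (14) gives
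$$|z(t)|\le\max\{2W,\ 9W-\mu(t-T_1)/8\}.$$
Thus $|z|\le2W$ after $T_2=85W/\mu\le E/W$.

**Step 3: the range.** By (16), $e$ moves by at most $12WT_2\le9E$ up to time $T_2$. Afterwards, $\dot e\le-W$ when $e\ge E$, and $\dot e\ge W$ when $e\le-E$. This proves the stated bounds, and also $e\ge\min\{e(0),0\}-9E$. For small $c_0$, these bounds keep the state in the interior of $\mathcal R$. The interval under consideration is therefore $[0,\infty)$. ∎

**Proposition 1.** Assume (6), and use the controller of Section III. There is a time $T_s$, computable from $y(0)$ and the parameters, such that every run satisfies
$$|e(t)|\le E,\qquad|\dot e(t)|\le5W\qquad\text{for all }t\ge T_s .$$
If $e(0)=\dot e(0)=0$, then $|e(t)|\le10E$ for all $t\ge0$. In particular, $\mathcal E_n\le C\eta\delta^{-m}$.

*Proof.* If (13) holds, then $e(t_k)\ge-3\eta$ and $|\dot e(t_k)|\le6L\tau\le W$, so Lemma 3 applies. Conversely, suppose that $\dot e(t)=0$ and $e(t)\ge0$ at some $t\in[t_{k-1},t_k]$. Then $e$ varies by at most $L\tau^2/2=\eta/2$ on this interval, and (13) holds. A run with $e(0)=\dot e(0)=0$ thus starts the ratchet at $t_1$ with $|e|\le\eta/2\le E$. This proves the holding bound.

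In straight flight, $d(t)\ge(v-V)t-d(0)$. So the tour begins within a computable time, unless the ratchet has already started. During the tour, $d\ge r+2vT_a/\epsilon_0$. Since $\|\dot\ell\|\le2v/d$, the vector $\ell$ moves by at most $\epsilon_0$.

At some moment of the tour, $h$ is therefore within $2\epsilon_0$ of $\ell$, and $\dot d\ge v(1-2\epsilon_0)-V>0$. At another, $h$ is within $2\epsilon_0$ of $-\ell$, and $\dot d<0$. So $\dot e$ vanishes in between, and (13) holds by the next sample. The range at that sample has a computable bound because $|\dot d|\le2v$. Lemma 3 now gives $T_s$. ∎

### B. Unknown noise bound and exact tracking

**Proposition 2.** Let $\bar\omega=(1+\delta)\omega_*$ with $0<\delta\le1$. There is one range-only controller, independent of $\eta$, such that for every $\eta\in[0,\eta_0]$ and every run,
$$\limsup_{t\to\infty}|e(t)|\le C\eta\,\delta^{-m}.$$
If $\eta=0$, then $e(t)\to0$ and $\dot e(t)\to0$.

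*Proof.* Level $i\ge0$ uses the design value $\eta_i=4^{-i}\eta_0$, so that $W_i=2^{-i}W_0$ and $E_i=4^{-i}E_0$. Run the controller of Proposition 1 at level $0$ until its time $T_s$. Then, for $i=1,2,\dots$, restart the ratchet at level $i$ and run it for the time $\max\{1,14E_i/W_i\}$. At each sample of level $i$, check that $|y_k-r|\le14E_i$.

If $\eta\le\eta_i$, induction with Lemma 3 shows that level $i$ starts with $|e|\le4E_i$ and $|\dot e|\le10W_i$, and passes all its checks. A failure at level $i$ therefore proves that $\eta>\eta_i$.

After a failure at level $i$, abandon the descent for good. Restart the controller of Proposition 1 at level $i-1$, and make the check for that level after its time $T_s$. Again a failure proves that the design value is below $\eta$, and each failure lowers the index by one. Level $0$ never fails.

If some failure occurs, the controller settles at a level $i$ with $\eta_i<4\eta$ whose check holds at all late samples. As $|\ddot e|\le L$, eventually $|e|\le14E_i+\eta+\eta_i\le C\eta\delta^{-m}$. If no failure occurs, the same estimate holds at every level of the descent, and $\limsup|e|\le\eta$. If $\eta=0$, there is no failure, and Lemma 3 gives $|e|\le13E_i$ and $|\dot e|\le12W_i$ at level $i$. ∎

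Without noise, the sampling period of this controller tends to zero.

### C. The position sensor

**Proposition 3.** Under (6), $\mathcal E_n^{\rm pos}\le C\eta/\delta$ for every $n\ge2$.

*Proof.* Use the norm of the measurement as $y$, and run the controller of Section III with $m$ replaced by $1$ and $\gamma=1/2$. In (12), take $\omega=\bar\omega\cos(\theta_k)u_k$, where $u_k$ is the measured unit direction of $N^\top(p-p_o)$.

On $\mathcal R$ we have $\|b\|\ge A/\bar\omega$, so $u_k$ is within $C\eta$ of $b(t_k)/\|b(t_k)\|$. Inequality (21) of Appendix A then holds with exponent $2$, with $\beta$ chosen so that $\cos\beta=-\sigma$. The additional error $C(\eta+T_b)$ is absorbed in the same way as the drift there. The rest of the proofs of Lemmas 2 and 3 and of Proposition 1 is unchanged. ∎

## V. Fundamental Limits

We first identify the hardest states. Let $w_*$ be a maximizer in (5), let $\zeta\in(0,1)$, and put $w=(1-\zeta)w_*$. For a unit vector $\ell^\perp$ orthogonal to $\ell$, take
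$$d=r,\qquad vh=w\ell+\sqrt{v^2-w^2}\,\ell^\perp,\qquad v_o=w\ell-(1-\zeta)\sqrt{V^2-w_*^2}\,\ell^\perp.\tag{17}$$
Then $e=\dot e=0$ and $\|v_o\|=(1-\zeta)V$. For $\bar\omega\le2\omega_*$, we also have $M=(\bar\omega-\omega_*)\sqrt{v^2-w_*^2}+O(\zeta)$.

**Proposition 4.** If $0<\bar\omega<\omega_*$, there are an initial state with $e=\dot e=0$, an admissible target and $\epsilon>0$ such that every input gives $\sup_te(t)\ge\epsilon$.

*Proof.* Choose $\zeta$ in (17) so that $M(0)<0$. Let $a_o=-A\ell(0)$ for a short time, and let the target coast afterwards. By (4) and Lemma 1, every input gives $\ddot e\ge-M(0)-Ct$ on a fixed initial interval. ∎

By Propositions 2 and 4, range-only sensing requires no additional turn rate. We do not treat the equality case $\bar\omega=\omega_*$.

To bound the steady-state error alone, we need a target that can create a hard state by itself. We use the condition
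$$\text{the maximum in (5) is attained at }w=0,\qquad\text{and}\qquad V\omega_*<A .\tag{18}$$
It holds for all sufficiently small $V$, and more precisely whenever
$$\frac{V(v+V)^2}{v-V}<Ar\le\frac{(v^2-V^2)(2v-V)}{V}.$$
To see this, put $s_1=\sqrt{v^2-w^2}$ and $s_2=\sqrt{V^2-w^2}$. The derivative of the quotient in (5) with respect to $w^2$ has the sign of $Ar-(s_1+s_2)^2(2s_1/s_2-1)$. Since $s_1/s_2\ge v/V$ and $s_1^2\ge v^2-V^2$, the right inequality places the maximum at $w=0$. The left inequality is then equivalent to $V\omega_*<A$. For example, with the values $v=35$ m/s and $r=400$ m of [1] and with $V=5$ m/s, condition (18) holds for $0.67\le A\le39$ m/s².

**Theorem 1.** There is $\delta_0>0$, depending only on $n,v,r,V,A$, such that under (6) with $\delta\le\delta_0$,
$$\mathcal E_n\asymp\frac{\eta}{\delta^{\max\{1,\,n-2\}}},\qquad\mathcal E_n^{\rm pos}\asymp\frac\eta\delta .\tag{19}$$
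The lower bounds hold for the holding error alone. Under (18), they also hold for the steady-state error alone.

*Proof.* The upper bounds are Propositions 1 and 3. The lower bounds are proved in Appendix B. ∎

Thus $\mathcal E_n/\mathcal E_n^{\rm pos}$ stays bounded as $\delta\to0$ if $n\le3$, and grows like $\delta^{-(n-3)}$ if $n\ge4$.

## VI. Conclusion

A turn-limited vehicle in space can reach and hold its distance from a slower maneuvering target by range alone, at every turn rate above the limit (5) that also binds a fully informed vehicle. For small margins and sufficiently small noise, the ratchet controller has the optimal order of error. That order equals the one for position feedback in dimensions two and three, and in no higher dimension.

The results are analytical, and the numerical constants are conservative. The input (12) may jump, and acquisition offers no collision guarantee. Bounded roll rates, and sharp steady-state lower bounds without (18), remain open.

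## Appendix

### A. Proof of Lemma 2

The following lemma sums the costs of the alarms over all scales.

**Lemma 4.** Let $K\ge1$, let $x_0,\dots,x_K$ be real numbers, and let $\theta_0\le\dots\le\theta_K$. Suppose that $\Delta_1x_k\le1$ for $2\le k\le K$. Suppose also that $\Delta_jx_k\le1$ whenever $j\in\mathcal J$, $2j\le k\le K$ and $\theta_k-\theta_{k-2j}<j^{-m}$. Then
$$(x_K-x_{K-1})-(x_1-x_0)\le32J^{m-1}(1+\theta_K-\theta_0)+K/J^2 .\tag{20}$$

*Proof.* Put $\theta_k=\theta_K+1$ for $k>K$. Call an integer interval $[i,k]$ *light* if $\theta_k-\theta_i<(2/(k-i))^m$, and *heavy* otherwise. Subintervals of light intervals are light. An interval of length at least $2$ that starts in $[0,K]$ and ends beyond $K$ is heavy.

Let $s([i,k])=(x_k-x_i)/(k-i)$. Suppose that $I\subset[0,K]$ has length $2j$ with $j\in\mathcal J$, and that $I$ is light or $j=1$. By hypothesis, its left and right halves satisfy
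$$s(I)-s(I_-)=s(I_+)-s(I)\le\frac1{2j}.$$

**Step 1: a walk from $[0,1]$ to $[K-1,K]$.** At the interval $[k-j,k]$, with $j\in\mathcal J$, inspect the *probe* $P=[k-j,k+j]$ and move as follows.

| Probe | Next interval | Increase of $s$ is at most |
|---|---|---|
| light, $j<J$ | $P$ | $1/(2j)$ |
| light, $j=J$ | $[k,k+J]$ | $1/J$ |
| heavy, $j>1$ | $[k-j/2,k]$ | $1/j$ |
| heavy, $j=1$ | $[k,k+1]$ | $1$ |

Stop on reaching $[K-1,K]$. Every visited interval lies in $[0,K]$ and is light or has length one, which justifies the last column. Each move either advances the right endpoint or halves the length, so the walk terminates.

Let $\Sigma$ be the sum of $1/j$ over the heavy probes encountered. The walk starts and ends at length one. So doublings from $j$ to $2j$ are as numerous as halvings from $2j$ to $j$, and they have the same bound $1/(2j)$. There are at most $K/J$ moves of the second type. Hence the left side of (20) is at most $2\Sigma+K/J^2$.

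**Step 2: a covering argument.** The centers of heavy probes with the same half-length $j$ are at least $j/2$ apart. For $j>1$, this is because a return to length $j$ requires a doubling from $j/2$. For $j=1$, the center advances at once.

Go through the heavy probes in order of increasing length, and select each one whose interior meets no previously selected interior. Every heavy probe, of half-length $j$, then overlaps a selected one of half-length $j_0\le j$. Their centers are less than $2j$ apart. A selected probe thus accounts for at most eight probes of each half-length $j\ge j_0$. These contribute at most
$$\frac{16}{j_0}\le16J^{m-1}j_0^{-m}$$
to $\Sigma$. The increment of $\theta$ over the selected probe is at least $j_0^{-m}$, and the selected probes have disjoint interiors. Therefore $\Sigma\le16J^{m-1}(1+\theta_K-\theta_0)$. ∎

*Proof of Lemma 2.* Let $T_b$ be the least multiple of $\tau$ with $T_b\ge4W/\mu$. Then $2J\tau\le T_b\le C\sqrt{c_0}\,\delta$. Assume first that $t\le t_k+T_b$.

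**Step 1: freezing the geometry.** Put $\xi=-\sigma b(t_k)/\|b(t_k)\|$, and choose $\beta\in[\theta_k,\theta_k+2\pi)$ as in (7). Let $\theta(s)$ be the parameter in use at time $s$. For almost every $s\in[\max\{0,t_k-2J\tau\},t]$, equation (4) and Lemma 1 give
$$\begin{aligned}\sigma\ddot e(s)&\le-M(t_k)+\bar\omega\|b(t_k)\|\big(1-\xi^\top\Gamma(\theta(s))\big)+CT_b\\&\le-\mu+L|\theta(s)-\beta|^{2/m}.\end{aligned}\tag{21}$$
Here we used $g\ge0$ and $CT_b\le A\delta/4$. This inequality does not depend on the signs computed before $t_k$.

**Step 2: the ratchet does not pass $\beta$.** Suppose that $t_k<t_i<t$ and $\theta_{i-1}\le\beta$. Consider a lag $j$ with $\theta_{i-2j}+j^{-m}>\beta$. All parameters used on $[t_{i-2j},t_i)$ lie within $j^{-m}$ of $\beta$. By (21), $\sigma\ddot e\le-\mu+L/j^2$ there.

A second difference of lag $j$ is the integral of $\ddot e$ against a nonnegative kernel of mass $j^2\tau^2$. Hence
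$$\sigma\Delta_jy_i+\mu j^2\tau^2\le L\tau^2+4\eta=5\eta ,$$
and this lag raises no alarm. By (12) and induction, $\theta_i\le\beta<\theta_k+2\pi$.

**Step 3: summation.** Choose $K$ with $t_{k+K}<t\le t_{k+K+1}$. For $0\le i\le K$, put
$$x_i=\frac{\sigma e(t_{k+i})+\mu t_{k+i}^2/2}{9\eta}.$$
Then $\Delta_1x_i\le(L+\mu)\tau^2/(9\eta)\le1$. If $\theta_{k+i}-\theta_{k+i-2j}<j^{-m}$, then by (12) lag $j$ raised no alarm at step $k+i$. In that case (3) and (11) give $\Delta_jx_i\le1$. So Lemma 4 applies if $K\ge1$, with a total increment of $\theta$ below $2\pi$.

The number $9L\tau(x_i-x_{i-1})$ is the mean of the $2L$-Lipschitz function $f(s)=\sigma\dot e(s)+\mu s$ over $[t_{k+i-1},t_{k+i}]$. Using $32(1+2\pi)<234$ and $J^2\ge18L/\mu$, we obtain
$$f(t)-f(t_k)\le4L\tau+9L\tau\big(234J^{m-1}+K/J^2\big)\le W+\frac\mu2(t-t_k).$$
For $K=0$, the final bound is immediate. Thus
$$\sigma\dot e(t)-\sigma\dot e(t_k)\le W-\frac\mu2(t-t_k).\tag{22}$$
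On a full block of length $T_b$, the right side is at most $-\mu T_b/4$. Cutting a longer interval into full blocks and one remainder proves (14). ∎

### B. Proof of the lower bounds in Theorem 1

Fix a controller. A *history* is a run up to a finite time, which we relabel as time $0$. Fix constants $C_0\ge A$ and $\rho>0$. A state is *critical* if it lies in $\mathcal R$ and satisfies
$$\|v_o\|\le(1-\delta)V,\qquad M\le C_0\delta .$$
From a critical state, any acceleration of norm at most $A$ is admissible for a time $c\delta$, and $d\ge r/2$ during that time. All maneuvers in Lemmas 5 and 6 last at most $C\sqrt{c_0}\,\delta$, and the target coasts afterwards.

Let $Q$ be a rotation with $Qh(0)=h(0)$ and $\|Q-I\|\le\rho$. Applying $Q$ to $p-p_o$ and $v_o$ preserves $e,\dot e,g,\|b\|$ and $\|v_o\|$, and hence preserves criticality. A *critical family* is a set of histories with the same measurement record and vehicle motion that end in all these rotated copies of one critical state.

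**Lemma 5.** For either sensor, consider a history ending in a critical state. Let $E_*$ be the supremum of $|e(t)|$ over $t\ge0$ and all its continuations. Then $E_*\ge c\eta/\delta$.

*Proof.* Assume that $E_*<\infty$. Put $t_a=\sqrt{\eta/A}$ and $T=t_a/\delta$. In a reference continuation, the target coasts and the measurement error is at most $\eta/2$. By the mean value theorem, $\dot e(t_*)\ge-2E_*/T$ at some $t_*\in[t_a,t_a+T]$.

A second target coasts until $t_*-t_a$ and then uses $a_o=-A\ell(0)$. Up to $t_*$, it stays within $At_a^2/2=\eta/2$ of the first target. It can therefore be given the same measurement, and the vehicle moves in the same way. For this second target and small $c_0$,
$$\dot e(t_*)\ge-2E_*/T-C\eta+At_a(1-CT)\ge-2E_*/T+At_a/2 .$$
On $[t_*,t_*+T]$, every input gives $\ddot e\ge-M(0)-CT\ge-2C_0\delta$. With $\epsilon=A/(4C_0)$, it follows that
$$2E_*\ge e(t_*+\epsilon T)-e(t_*)\ge-2E_*+\frac{\epsilon ATt_a}{4}.$$
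Since $ATt_a=\eta/\delta$, this gives $E_*\ge\epsilon\eta/(16\delta)$. ∎

**Lemma 6.** Let $n\ge4$ and let $\delta$ be small. For the range sensor, some member of every critical family has a continuation with $\sup_{t\ge0}|e(t)|\ge c\eta\delta^{-m}$.

*Proof.* Let $b_0,g_0,M_0$ be the values at the unrotated state. Decrease $\rho$ so that $2v\omega_*\rho\le A/2$. Put
$$B=2(C_0+2A),\qquad\Theta=\sqrt{2B\delta/A},\qquad H=\sqrt{\eta/(B\delta)} .$$
Across the family, $-b/\|b\|$ covers a cap of fixed radius in $S^m$. Choose $K\asymp\delta^{-m/2}$ members whose directions $\xi_i=-b_i/\|b_i\|$ are pairwise more than $2\Theta$ apart. Let $T=KH/4$. By (6), $T\le C\sqrt{c_0}\,\delta$.

**Step 1: a fictitious range.** Define
$$F(\omega)=\max\{A\delta,\ b_0^\top\omega+g_0\},\qquad\ddot Y=F(\omega),\qquad Y(0)=e(0),\quad\dot Y(0)=\dot e(0).$$
Feed the controller a sampled and held copy $y$ of $r+Y$, with a period so short that $|y-r-Y|\le\eta/2$ on $[0,T]$. By causality, this determines $y$, $\omega$ and $Y$, independently of the member of the family. Since $\ddot Y\ge A\delta$, we have $Y(T)-2Y(T/2)+Y(0)\ge A\delta T^2/4$. Hence
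$$\max_{[0,T]}|Y|\ge\frac{A\delta T^2}{16}=\frac{AK^2}{256B}\,\eta .\tag{23}$$

**Step 2: a rarely tried direction.** The sets $\{t\in[0,T]:\|\omega(t)/\bar\omega-\xi_i\|\le\Theta\}$ are disjoint. So one of them, say $S$ with index $i$, has measure at most $H/4$.

Let $G(t)=t\exp(-t/H)$, and define
$$x(t)=B\delta\int_0^tG(t-s)\mathbf 1_S(s)\,ds .$$
We have $G(0)=0$, $\dot G(0)=1$, $|G|\le H$ and $|\ddot G|\le2/H$. Therefore
$$x(0)=\dot x(0)=0,\qquad|x|\le\eta/4,\qquad|\ddot x-B\delta\mathbf 1_S|\le B\delta/2 .\tag{24}$$
We show that member $i$ can realize $e=Y-x$.

**Step 3: admissibility.** By (4), this is achieved by $a_o=\alpha\ell$ with $\alpha=b^\top\omega+g-F(\omega)+\ddot x$. Consider first the frozen value
$$\alpha_0=b_i^\top\omega+g_0-F(\omega)+\ddot x .$$
We have $|(b_i-b_0)^\top\omega|\le A/2$. For small $\delta$, we also have $|\ddot x|\le A/4$. Thus $\alpha_0\le3A/4$ always, and $\alpha_0\ge-3A/4$ when $F=b_0^\top\omega+g_0$.

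In the remaining case $F=A\delta$, and
$$\alpha_0+A=-M_0+\bar\omega\|b_0\|\big(1-\xi_i^\top\omega/\bar\omega\big)-A\delta+\ddot x .$$
On $S$, the second term is nonnegative and $\ddot x\ge B\delta/2$. Off $S$, we have $\ddot x\ge-B\delta/2$, and the second term is at least $A\Theta^2/2=B\delta$. The latter bound uses $\bar\omega\|b_0\|\ge A$ and $1-\xi^\top u\ge\|u-\xi\|^2/2$ for $\|u\|\le1$. In both cases,
$$\alpha_0+A\ge(B/2-C_0-A)\delta=A\delta .$$
Hence $|\alpha_0|\le(1-\delta)A$ if $\delta\le1/4$.

Now let the target use the state feedback $a_o=A\operatorname{sat}(\alpha/A)\,\ell$. This is measurable in time and locally Lipschitz in the state, so it defines an admissible target on $[0,T]$. By Lemma 1, $|\alpha-\alpha_0|\le CT\le A\delta$, so the saturation never acts. Therefore $e=Y-x$.

By (24), $|y-d|\le3\eta/4$, so we have constructed a continuation. By (23), its error reaches at least $(AK^2/(256B)-1/4)\eta$. For small $\delta$, this is at least $c\eta\delta^{-m}$. ∎

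*The holding error.* Take $\zeta=\delta$ in (17). This state is critical for a suitable $C_0$. Its rotated copies have $e=\dot e=0$ and form a critical family with an empty past. Lemma 5 gives the lower bound for the position sensor and for $n\le3$. Lemma 6 gives it for the range sensor with $n\ge4$.

*The steady-state error.* Assume (18). Suppose that every run has $\limsup|e|<E_*$, where $E_*\le\eta\delta^{-m}$.

**Step 1: a settled history.** There is a history all of whose continuations satisfy $|e|\le E_*$ from its end on. Otherwise, we could extend any history repeatedly, each time by at least one time unit and through a point with $|e|>E_*$. By causality, the limit would be a run, and it would have $\limsup|e|\ge E_*$.

On these continuations, Landau's inequality on a half-line, $\|\dot e\|_\infty^2\le4\|e\|_\infty\|\ddot e\|_\infty$, gives $|\dot e|\le2\sqrt{LE_*}$. Since $E_*\le c_0\delta^3$, their states lie in $\mathcal R$.

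**Step 2: reaching a critical state.** Let the target brake to rest. Then let it use $v_o=-\lambda(t)h$, where $\lambda$ rises linearly from $0$ to $(1-\delta)V$ over an interval that we relabel $[-T_r,0]$. By (18), for small $\delta$ and a large constant $T_r$,
$$\|a_o\|\le V/T_r+V\bar\omega\le A-c .$$
At time $0$, we have
$$\ell^\top h=\frac{\dot e}{v+\lambda},\qquad g=\frac{(v+\lambda)^2-\dot e^2}{d}.$$
By (18), $v\omega_*=A+(v+V)^2/r$, so $M=O(\delta+E_*)=O(\delta)$. The state is therefore critical for a suitable $C_0$. Lemma 5 gives $E_*\ge c\eta/\delta$ for either sensor.

**Step 3: hiding the direction.** Write an allowed rotation as $\exp Z$, with $Z$ skew-symmetric, $Zh(0)=0$ and $\|Z\|\le2\rho$. Fix a smooth function $\psi$ that equals $0$ near $-T_r$ and $1$ near $0$. With $q=p-p_o$ and $Q(t)=\exp(\psi(t)Z)$, define
$$\tilde p_o=p-Q(t)q .$$
This target has exactly the same range as $p_o$. Moreover,
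$$\tilde v_o-v_o=(v+\lambda)(I-Q)h-\dot Qq,\qquad\tilde a_o-a_o=(I-Q)\ddot q-2\dot Q\dot q-\ddot Qq .$$
The second difference is $O(\rho)$. The first is $O(\rho|t|)$, because $(I-Q(t))h(0)=0$, the heading is Lipschitz, and $\dot\psi(0)=0$.

We know that $\|a_o\|\le A-c$ and $\|v_o\|\le V(1-|t|/T_r)$. Hence $\tilde p_o$ is admissible for a sufficiently small constant $\rho$. At time $0$, its relative position is $Qq$ and its velocity is $v_o=Qv_o$. These targets thus form a critical family, and each of its members continues the settled history. For $n\ge4$, Lemma 6 gives $E_*\ge c\eta\delta^{-m}$. This completes the proof of Theorem 1. ∎
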